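\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\PSI}{\mathbf{\Psi}}
\newcommand{\PHI}{\mathbf{\Phi}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\coh}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\varepsilon^{\mathrm{TT}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}

\title{The logarithmic price of tensor train structure\\ in spectral subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

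\begin{document}
\maketitle

\begin{abstract}
Tensor-based Koopman models replace the dominant eigenspace of the Gramian of a product basis by a subspace in tensor train (TT) format. We ask how much accuracy this restriction necessarily costs. For a product of $p$ arbitrary basis sets and an arbitrary data distribution, we compare the mean squared error of the best TT subspace of rank $r+s$ with that of the best unconstrained subspace of dimension $r$. We prove that the worst-case ratio is of exact order $\min\{p,\log(2+r/(s+1))\}$. In particular, at equal ranks the format costs a factor $O(\log(r+1))$, however many modes there are. Known techniques give only $\min\{p,1+r/(s+1)\}$. The upper bound is attained by a randomized polynomial-time algorithm and yields error estimates for Koopman singular values. Weighted Walsh bases provide the matching lower bound.
\end{abstract}

\section{Introduction}

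Metastable and coherent sets of a dynamical system are commonly extracted from Galerkin approximations of its Koopman operator, such as extended dynamic mode decomposition \cite{WKR}. A large basis is usually first reduced to the span of the $r$ leading eigenvectors of its Gramian. This \emph{spectral subspace} minimizes the mean squared projection error of the feature vectors. We denote the minimal error by $\eps_r$.

If the basis is a tensor product of $p$ elementary basis sets, its size is exponential in $p$. N\"uske, Gel\ss, Klus, and Clementi \cite{NGKC} therefore work with \emph{multi-linear spectral subspaces}. These are built one mode at a time by the global SVD of \cite{KGPS}, and are stored in the tensor train (TT) format \cite{Ose}. It is shown in \cite{NGKC} that the resulting method, AMUSEt, converges in the limit of infinite data, but the accuracy of the limiting subspace is not compared with $\eps_r$. Stoudenmire \cite{Sto} uses a similar construction on a tree as an approximate kernel principal component analysis, and notes that its accuracy depends on the data set. This suggests a basic question. \emph{Is there always a subspace in TT format, of rank $r$ or slightly more, whose error is comparable to $\eps_r$?}

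Two answers follow from known results, see Section~\ref{sec:known}. A majorization theorem of Nielsen and Kempe \cite{NK}, combined with the TT-SVD estimate \cite{Ose}, gives the error $p\,\eps_r$ at rank $r$. Column subset selection \cite{DRVW,GS} gives the error $(1+r/(s+1))\,\eps_r$ at rank $r+s$. To our knowledge, these are the best bounds available in the literature. For general tensors, near-optimal errors can be reached with ranks that grow with the order \cite{MWZ}. Improving the TT-SVD constant in polynomial time is posed as a problem in \cite[Section~6.1]{Simons}, and the analogous constant of the higher-order SVD is tight \cite{FG}.

Let $\gamma(r,s,p)$ be the smallest number such that the error $\gamma(r,s,p)\,\eps_r$ can always be reached at TT rank $r+s$. We show that there are absolute constants $c,C>0$ such that, for all $r,p\geq1$ and $s\geq0$,
\begin{equation}\label{eq:main}
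c\,\min\Big\{p,\ \log\Big(2+\frac r{s+1}\Big)\Big\}\ \leq\ \gamma(r,s,p)\ \leq\ \min\Big\{p,\ C\log\Big(2+\frac r{s+1}\Big)\Big\}.
\end{equation}
No smoothness, independence, spectral gap, or favorable ordering of the modes is assumed. The individual contributions are the following.
\begin{itemize}
\item First, we express the optimal TT error exactly as a covering problem for positive semidefinite matrices. In this form, the rank constraints at different bonds can be met separately, and the costs add up.
\item Second, we prove the upper bound in \eqref{eq:main} by an entropy argument. The proof yields a polynomial-time algorithm and an estimate for Koopman singular values.
\item Third, we prove the lower bound. It shows, for instance, that for large $p$ a factor of order $\log r$ remains necessary at rank $r+r^{0.99}$.
\item Finally, we show that the multi-linear spectral subspace itself can lose the full factor $p$, already for $r=2$.
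\end{itemize}
Section~\ref{sec:basic} sets up the problem, and Section~\ref{sec:var} derives the covering formulation. The upper bound is proved in Section~\ref{sec:upper}. Section~\ref{sec:examples} contains both families of examples, and Section~\ref{sec:summary} concludes. Two matrix lemmas are proved in Appendix~\ref{app}.

\section{Basic Concepts}\label{sec:basic}

We define the two approximation errors in Section~\ref{sec:spaces}, pass to finite data sets in Section~\ref{sec:finite}, and record what known results imply in Section~\ref{sec:known}. The main symbols are listed in Table~\ref{tab}. Inequalities between symmetric matrices refer to the semidefinite order, and all projectors are orthogonal. A \emph{density matrix} is a matrix $A\geq0$ with unit trace, and a \emph{correlation matrix} is a matrix $G\geq0$ with unit diagonal.

\begin{table}[h]
\centering
\caption{Main symbols.}\label{tab}
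\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$\|\cdot\|$, $\|\cdot\|_F$, $\circ$ & Euclidean or spectral norm, Frobenius norm, entrywise product\\
$1_J(A)$ & spectral projector of a symmetric matrix $A$ for the set $J$\\
$\T$, $\T|_k$ & transformed data tensor, its unfolding with row modes $1,\dots,k$\\
$\eps_r$, $\ett_r$ & optimal error without and with the TT constraint\\
$K_k$ & weighted kernel matrix of modes $1,\dots,k$\\
$G_{l,k}$, $\D_{l,k}$ & correlation matrix of modes $l+1,\dots,k$, the map $A\mapsto G_{l,k}\circ A$\\
\hline
\end{tabular}
\end{table}

\subsection{Spectral Subspaces and TT Subspaces}\label{sec:spaces}

Let $\mu$ be a finite measure on $\R^d$, for example an invariant or an empirical distribution. Let $\psi_k\colon\R^d\to\R^{n_k}$, $k=1,\dots,p$, be measurable, and assume that $\PSI=\psi_1\otimes\dots\otimes\psi_p$ is square integrable. The error of a space $\B\subset\R^{n_1\cdots n_p}$ of coefficient vectors, with projector $P_\B$, is
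\[
\err(\B)=\int\|(I-P_\B)\PSI(x)\|^2\,\mathrm d\mu(x).
\]
It controls the approximation power of the trial space $\mathbb G=\{\PSI^\top b: b\in\B\}$, because the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dist}
\operatorname{dist}_{L^2_\mu}(\PSI^\top a,\mathbb G)^2\leq\|\PSI^\top(I-P_\B)a\|_{L^2_\mu}^2\leq\|a\|^2\err(\B).
\end{equation}
The minimum $\eps_r$ of $\err(\B)$ over $\dim\B\leq r$ is the sum of all but the $r$ largest eigenvalues of the Gramian $\int\PSI\PSI^\top\mathrm d\mu$.

\begin{Definition}
We call $\B$ a \emph{TT subspace of rank $r$} if there are spaces $\B^{:0}=\R$ and $\B^{:k}\subset\B^{:k-1}\otimes\R^{n_k}$, all of dimension at most $r$, with $\B^{:p}=\B$. The minimal error of such a subspace is $\ett_r$. We let $\gamma(r,s,p)$ be the least constant such that $\ett_{r+s}\leq\gamma(r,s,p)\,\eps_r$ for all $d$, $\mu$, and $\psi_1,\dots,\psi_p$.
\end{Definition}

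The minimum exists by compactness. The multi-linear spectral subspace of \cite{NGKC} is the TT subspace obtained by choosing $\B^{:k}$, for $k=1,\dots,p$ in turn, as the dominant eigenspace of the Gramian of $\psi_1\otimes\dots\otimes\psi_k$ compressed to $\B^{:k-1}\otimes\R^{n_k}$.

\subsection{Finite Data Sets}\label{sec:finite}

All errors depend on $\mu$ only through the Gramian. The mean of an integrable random vector lies in the convex hull of its values, so we may assume that $\mu$ has finite support. At the expense of a constant factor, the support can be made small.

\begin{Lemma}\label{lem:sparse}
There is a measure $\nu$ on at most $4(r+1)$ points such that $\eps_r(\nu)\leq9\eps_r(\mu)$ and, for every $\B$,
$\ \err_\mu(\B)^{1/2}\leq\err_\nu(\B)^{1/2}+4\eps_r(\mu)^{1/2}$.
\end{Lemma}

\begin{proof}
We use the theorem of Batson, Spielman, and Srivastava \cite{BSS}. For finitely many $y_i\in\R^n$, one can compute in polynomial time weights $t_i\geq0$, at most $4n$ of them nonzero, with $\sum y_iy_i^\top\leq\sum t_iy_iy_i^\top\leq9\sum y_iy_i^\top$. Let $\Pi$ project onto a space that attains $\eps_r(\mu)$. The function $y=(\Pi\PSI,\|(I-\Pi)\PSI\|)$ takes values in a space of dimension at most $r+1$. We obtain $\nu$ with $\int yy^\top\mathrm d\mu\leq\int yy^\top\mathrm d\nu\leq9\int yy^\top\mathrm d\mu$. Hence $\|(I-\Pi)\PSI\|_{L^2_\nu}^2\leq9\eps_r(\mu)$, and
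\[
\err_\mu(\B)^{1/2}-\eps_r(\mu)^{1/2}\leq\|(I-P_\B)\Pi\PSI\|_{L^2_\mu}\leq\|(I-P_\B)\Pi\PSI\|_{L^2_\nu}\leq\err_\nu(\B)^{1/2}+3\eps_r(\mu)^{1/2}.\qedhere
\]
\end{proof}

Now let $\mu$ be supported on $x_1,\dots,x_m$. We discard points with $\PSI(x_i)=0$ and absorb the norms of the factors into the measure, so that $\|\psi_k(x_i)\|=1$. With $w_i=\mu(\{x_i\})^{1/2}$, the weighted transformed data tensor is
\[
\T=\sum_{i=1}^mw_i\,\psi_1(x_i)\otimes\dots\otimes\psi_p(x_i)\otimes e_i .
\]
The column spaces of the unfoldings of any tensor are nested as in the definition above. Conversely, if $\B$ is a TT subspace, then the $k$-th unfolding of $(P_\B\otimes I)\T$ has its columns in $\B^{:k}$. Therefore
\begin{equation}\label{eq:tensor}
\ett_r=\min\big\{\|\T-\mathbf B\|_F^2:\ \rank\mathbf B|_k\leq r\text{ for }k=1,\dots,p\big\}.
\end{equation}
We refer to $k=1,\dots,p$ as \emph{levels}. Define the correlation matrices $G_k=(\psi_k(x_i)^\top\psi_k(x_j))_{ij}$ and, for $0\leq l\leq k\leq p$,
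\[
G_{l,k}=G_{l+1}\circ\dots\circ G_k,\qquad\D_{l,k}(A)=G_{l,k}\circ A,\qquad K_k=\D_{0,k}(ww^\top).
\]
Here $\D_{k,k}$ is the identity map. With $D_{k,\alpha}=\diag(\psi_{k,\alpha}(x_i))_i$, we have $G_k\circ A=\sum_\alpha D_{k,\alpha}AD_{k,\alpha}$ and $\sum_\alpha D_{k,\alpha}^2=I$. Thus each $\D=\D_{l,k}$ preserves the order, the identity matrix, and the trace. For symmetric $A$, it satisfies Kadison's inequality $\D(A)^2\leq\D(A^2)$, as well as
\begin{equation}\label{eq:adj}
\tr\big(K_l\,\D_{l,k}(A)\big)=\tr(K_kA).
\end{equation}
Finally, the matrix $V_k$ with columns $\psi_{k+1}(x_i)\otimes\dots\otimes\psi_p(x_i)\otimes e_i$ satisfies
\begin{equation}\label{eq:unfold}
V_k^\top V_k=I,\qquad(\T|_k)^\top\T|_k=V_kK_kV_k^\top .
\end{equation}

\subsection{Consequences of Known Results}\label{sec:known}

The span of $r+s$ snapshots $\PSI(x_i)$ is a TT subspace of rank $r+s$. We may therefore assume $m>r+s$. Guruswami and Sinop \cite{GS} proved that every matrix has $r+s$ columns whose span approximates it within $1+r/(s+1)$ times the best squared Frobenius error at rank $r$. Hence $\gamma(r,s,p)\leq1+r/(s+1)$. For $s=0$, the factor $r+1$ is optimal for column selection \cite{DRVW}.

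Next, let $Q$ project onto eigenvectors for the $m-r$ smallest eigenvalues of $K_p$, and put $R_k=\D_{k,p}(Q)$. Then
\begin{equation}\label{eq:R}
0\leq R_k\leq I,\qquad\tr(I-R_k)=r,\qquad\tr(K_kR_k)=\eps_r .
\end{equation}
By Ky Fan's principle, the $m-r$ smallest eigenvalues of $K_k$ sum to at most $\eps_r$, which is the majorization of \cite{NK}. By \eqref{eq:unfold}, every unfolding of $\T$ is thus within squared distance $\eps_r$ of rank $r$. The squared error of the TT-SVD is at most the sum of these squared distances \cite[Theorem~2.2]{Ose}, so
\begin{equation}\label{eq:p}
\gamma(r,s,p)\leq p .
\end{equation}

\section{The TT Error as a Covering Problem}\label{sec:var}

A truncation at one level changes the tensor seen at all other levels, which makes \eqref{eq:tensor} hard to analyze. In this section we remove that interaction. The idea resembles Cuculescu's construction of nested projections from a noncommutative martingale \cite{Cuc}.

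\begin{Definition}
An \emph{$r$-cover} is a sequence of $m\times m$ matrices $Z_1,\dots,Z_p\geq0$ such that $Z_{k-1}\geq G_k\circ Z_k$ for $k\geq2$, and each $Z_k$ has at most $r$ eigenvalues smaller than one. Its \emph{cost} is $\tr(K_1Z_1)$.
\end{Definition}

\begin{Proposition}\label{prop:cover}
The minimal cost of an $r$-cover equals $\ett_r$. It is attained by a cover with $Z_k\leq I$ for all $k$.
\end{Proposition}

\begin{proof}
Let $\mathbf B$ attain \eqref{eq:tensor}, and let $P_k$ project onto the row space of $\mathbf B|_k$. Then $P_{k-1}\leq I_{n_k}\otimes P_k$ and $V_{k-1}^\top(I_{n_k}\otimes P_k)V_{k-1}=G_k\circ(V_k^\top P_kV_k)$. Hence $Z_k=I-V_k^\top P_kV_k\leq I$ is an $r$-cover. By \eqref{eq:unfold}, its cost is $\|\T|_1(I-P_1)\|_F^2\leq\|\T-\mathbf B\|_F^2$.

For the converse we need the following fact. If $M\geq0$, $H\leq M$, and $H$ has at most $r$ positive eigenvalues, then there is $S\geq0$ of rank at most $r$ with $H\leq S\leq M$. Indeed, the semidefinite matrices $M$ and $M-H$ are simultaneously diagonalizable by congruence, so $M=X\diag(a_i)X^\top$ and $H=X\diag(b_i)X^\top$ with $X$ invertible. By Sylvester's law of inertia, $S=X\diag(\max\{b_i,0\})X^\top$ has the required properties.

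Let $(Z_k)$ be an $r$-cover. For $k=p,\dots,1$, we apply this fact to $H=I-Z_k$ and call the result $S_k$. We take $M=I$ for $k=p$, and $M=G_{k+1}\circ S_{k+1}$ otherwise. This is admissible since
$I-Z_k\leq G_{k+1}\circ(I-Z_{k+1})\leq G_{k+1}\circ S_{k+1}$.
Write $S_k=L_kL_k^\top$ with $L_k\in\R^{m\times r}$. The inequality $S_{k-1}\leq\sum_\alpha D_{k,\alpha}S_kD_{k,\alpha}$ means that $L_{k-1}$ is the block row $(D_{k,\alpha}L_k)_\alpha$ times a contraction. So there are $A_{k,\alpha}\in\R^{r\times r}$ with
\begin{equation}\label{eq:cores}
\sum_\alpha A_{k,\alpha}L_k^\top D_{k,\alpha}=L_{k-1}^\top,\qquad\sum_\alpha A_{k,\alpha}A_{k,\alpha}^\top\leq I .
\end{equation}
We have $\T_{\alpha_1,\dots,\alpha_p,:}=w^\top D_{1,\alpha_1}\cdots D_{p,\alpha_p}$, and we define a tensor train of ranks at most $r$ by
\[
\mathbf B_{\alpha_1,\dots,\alpha_p,:}=w^\top D_{1,\alpha_1}L_1A_{2,\alpha_2}\cdots A_{p,\alpha_p}L_p^\top .
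\]
Sum successively over $\alpha_p,\dots,\alpha_2$. The first relation in \eqref{eq:cores} gives $\langle\mathbf B,\T\rangle=\sum_\alpha\|w^\top D_{1,\alpha}L_1\|^2=\tr(K_1S_1)$. The second one, together with $\|L_p\|\leq1$, gives $\|\mathbf B\|_F^2\leq\tr(K_1S_1)$. As $\|\T\|_F^2=\tr K_1$, we conclude that $\|\T-\mathbf B\|_F^2\leq\tr(K_1(I-S_1))\leq\tr(K_1Z_1)$.
\end{proof}

\section{Construction and Analysis of Near-optimal TT Subspaces}\label{sec:upper}

We now construct a cheap $(r+s)$-cover. Throughout, $\eta=10^{-8}$. By \eqref{eq:R}, the sequence $R_k/\eta$ has cost $\eps_r/\eta$, but it may have too many small eigenvalues at some levels. In Section~\ref{sec:phases}, we group these levels into \emph{phases} and divide the budget $\eps_r$ among them. In Section~\ref{sec:segments}, we split each phase into logarithmically many \emph{segments}. In Section~\ref{sec:repair}, we repair each segment with a single matrix, at a cost proportional to the budget of its phase.

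\subsection{Critical Levels and Phases}\label{sec:phases}

Put $M_k=R_k-R_k^2$ and $\delta_k=\tr M_k$, so that $M_p=0$. Kadison's inequality gives $M_l\geq\D_{l,k}(M_k)$ for $l\leq k$, and in particular $\delta_l\geq\delta_k$. We will use that, for symmetric $A$ and $l\leq k$,
\begin{equation}\label{eq:drift}
\tr\big(\D_{l,k}(A)(I-R_l)\big)\geq\tr\big(A(I-R_k)\big)-\|A\|_F\sqrt{\delta_l}.
\end{equation}
Indeed, the two traces differ by $\sum_{ij}(1-(G_{l,k})_{ij}^2)A_{ij}(R_k)_{ij}$. By the Cauchy--Schwarz inequality, this is at most $\|A\|_F(\|R_k\|_F^2-\|R_l\|_F^2)^{1/2}=\|A\|_F(\delta_l-\delta_k)^{1/2}$ in absolute value.

Call a level $k$ \emph{critical} if $R_k$ has more than $r+s$ eigenvalues smaller than $\eta$. As long as some critical level belongs to no phase, we take the largest such level $k$ and form the phase $\{l: 1\leq l\leq k,\ \delta_l\leq16\delta_k\}$. The phases are disjoint intervals which together contain all critical levels.

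\begin{Lemma}\label{lem:phase}
For a phase with largest level $k$, put $\delta=\delta_k$. Then $\delta\geq(s+1)/2$. There are a density matrix $\Omega$ and a budget $E\geq0$ such that, for all $l$ in the phase, $\Omega_l=\D_{l,k}(\Omega)$ satisfies
\begin{equation}\label{eq:Omega}
\|\Omega_l\|\leq48\eta/\delta,\qquad\tr(\Omega_l(I-R_l))\geq0.33,\qquad\tr(K_l\Omega_l)\leq3E/\delta .
\end{equation}
The budgets of all phases sum to at most $\eps_r$.
\end{Lemma}

\begin{proof}
Let $B=1_{[0,\eta)}(R_k)$, $a=\tr(BR_k)$, and $b=\tr((I-B)(I-R_k))\geq0$. By \eqref{eq:R}, we have $a-b=\rank B-r\geq s+1$. Also $\delta\leq a+b\leq2a$. Hence
\begin{equation}\label{eq:mass}
\delta\geq\tr(BM_k)\geq(1-\eta)a\geq(1-\eta)\max\{s+1,\delta/2\}.
\end{equation}
Let $k'$ be the largest level of the previously formed phase, or $k'=p$ if there is none. In both cases $\delta_{k'}\leq\delta/16$. Define
\[
\Gamma=M_k-\D_{k,k'}(M_{k'}),\qquad E=\tr(K_k\Gamma)=\tr(K_kM_k)-\tr(K_{k'}M_{k'}).
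\]
The sum of the budgets telescopes, and $\tr(K_kM_k)\leq\tr(K_kR_k)=\eps_r$. This proves the last claim.

We have $0\leq\Gamma\leq M_k$ and $\tr(M_k-\Gamma)\leq\delta/16$. Let $\Gamma_0=\Gamma\,1_{[0,16\eta]}(\Gamma)$. The matrix $B(\Gamma-\Gamma_0)B$ has rank at most $\delta/(16\eta)$ and is bounded by $BM_kB\leq\eta I$, so its trace is at most $\delta/16$. With \eqref{eq:mass}, we obtain
\[
\tr(\Gamma_0(I-R_k))\geq(1-\eta)\tr(B\Gamma_0)\geq(1-\eta)\Big(\frac{1-\eta}2-\frac18\Big)\delta\geq\frac\delta3 .
\]
Thus $\delta/3\leq\tr\Gamma_0\leq\delta$. The density matrix $\Omega=\Gamma_0/\tr\Gamma_0$ satisfies $\|\Omega\|_F^2\leq\|\Omega\|\leq48\eta/\delta$, $\tr(\Omega(I-R_k))\geq1/3$, and $\tr(K_k\Omega)\leq3E/\delta$. Now \eqref{eq:Omega} follows from the properties of $\D_{l,k}$, from \eqref{eq:adj}, and from \eqref{eq:drift}, since $1/3-\sqrt{48\cdot16\,\eta}>0.33$.
\end{proof}

\subsection{Coherence and Segments}\label{sec:segments}

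To repair many consecutive levels at once, we need projectors that remain close to projectors under $\D_{l,k}$. For a correlation matrix $G$ and $A\geq0$, we measure this by
\[
\iota_G(A)=\tr A-\|G\circ A^{1/2}\|_F^2=\sum_{i,j}(1-G_{ij}^2)\,(A^{1/2})_{ij}^2,
\]
a skew information in the sense of \cite{WY}. For $G=G_{l,k}$ we write $\iota_{l,k}$. Note that $\iota_{k,k}=0$, and that $\iota_{l,k}$ can only grow as $l$ decreases. Our potential function is the relative entropy of coherence \cite{BCP},
\[
\coh(A)=\tr h(A)-\sum_ih(A_{ii}),\qquad h(t)=t\log t .
\]
It is homogeneous of degree one, and nonnegative because $h$ is convex. For a projector $P$ of rank $n$, we have $\coh(P/n)\leq\log(m/n)$.

Part (i) of the next lemma quantifies the average monotonicity of $\coh$ known from \cite{BCP}. It is modeled on random quantum measurements \cite{JRW} and on quantum trajectories \cite{MK}. Part (ii) is Connes' thresholding argument \cite{Con}.

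\begin{Lemma}\label{lem:coh}
Let $G$ be a correlation matrix and $A$ a density matrix.
\begin{itemize}
\item[(i)] There is a random density matrix $A'$ with $\rank A'\leq\rank A$, $\E A'=G\circ A$, and $\E\,\coh(A')\leq\coh(A)-\iota_G(A)/3$.
\item[(ii)] For $t$ uniform on $(0,1)$, the projector $P=1_{(t,1]}(A)$ satisfies $\rank P\leq\rank A$, $\E P=A$, and $\E\,\iota_G(P)\leq\sqrt{2\iota_G(A)}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $\xi$ be a centered Gaussian vector with covariance $G$. Put $A_\xi=\diag(\xi)A\diag(\xi)$ and $D=\diag(|\xi_i|)$. Then $\E A_\xi=G\circ A$ and $\coh(A_\xi)=\coh(DAD)$. Lemma~\ref{lem:trace} in the appendix and the identity $h(xy)=xh(y)+yh(x)$ yield
\[
\coh(A_\xi)\leq\sum_i\xi_i^2\big(h(A)_{ii}-h(A_{ii})\big)-\sum_{i,j}\big(\xi_i^2-|\xi_i\xi_j|\big)(A^{1/2})_{ij}^2 .
\]
The Hermite expansion of the even function $|t|$ gives $\E|\xi_i\xi_j|=\sum_{n\geq0}b_nG_{ij}^{2n}$ with $b_n\geq0$, $\sum b_n=1$, and $b_0=2/\pi$. Hence $1-\E|\xi_i\xi_j|\geq(1-2/\pi)(1-G_{ij}^2)$, and so $\E\,\coh(A_\xi)\leq\coh(A)-\iota_G(A)/3$. Now reweight the law of $\xi$ by the probability density $\tr A_\xi$, and put $A'=A_\xi/\tr A_\xi$. The claims follow from the homogeneity of $\coh$.

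(ii) Only the last claim needs proof. Write $A=\sum_ia_iu_iu_i^\top$ with an orthonormal basis $(u_i)$. The matrix $W_{ij}=\tr\big((G\circ u_iu_i^\top)(G\circ u_ju_j^\top)\big)$ is symmetric and doubly stochastic. Therefore $\iota_G(\sum_ib_iu_iu_i^\top)=\frac12\sum_{ij}W_{ij}(\sqrt{b_i}-\sqrt{b_j})^2$ for all $b_i\geq0$, and
\[
\E\,\iota_G(P)=\frac12\sum_{i,j}W_{ij}|a_i-a_j|\leq\iota_G(A)^{1/2}\Big(\frac12\sum_{i,j}W_{ij}(\sqrt{a_i}+\sqrt{a_j})^2\Big)^{1/2}\leq\sqrt{2\iota_G(A)}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:segments}
Each phase, with $\delta$ and $\Omega_l$ as in Lemma~\ref{lem:phase}, can be partitioned into at most $1+6\cdot10^4\log(2m/(s+1))$ intervals, called segments, with the following property. For each segment $[j,k]$ there is a random projector $P$ with
\[
\rank P\leq2\delta,\qquad\E P=\Omega_k,\qquad\E\,\iota_{j,k}(P)\leq0.015 .
\]
\end{Lemma}

\begin{proof}
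Let $n=\lceil\delta\rceil\leq2\delta$ and $\beta=5\cdot10^{-5}$. By \eqref{eq:Omega}, the matrix $n\Omega$ has trace $n$ and eigenvalues in $[0,1]$, so it is a convex combination of projectors of rank $n$. At the largest level $k$ of the phase we thus have a random density matrix $A$ with
\begin{equation}\label{eq:inv}
\rank A\leq n,\qquad\E A=\Omega_k,
\end{equation}
and $\coh(A)\leq\log(m/n)\leq\log(2m/(s+1))$.

Given a level $k$ and a random $A$ with \eqref{eq:inv}, choose $j\leq k$ in the phase such that
\begin{equation}\label{eq:stop}
\E\,\iota_{j,k}(A)\leq2\beta,\quad\text{and either $j$ is the smallest level of the phase or }\E\,\iota_{j-1,k}(A)\geq\beta .
\end{equation}
The smallest $j$ in the phase with $\E\,\iota_{j,k}(A)\leq3\beta/2$ is such a choice. Declare $[j,k]$ a segment. Lemma~\ref{lem:coh}(ii), applied conditionally on $A$, and Jensen's inequality provide $P$, since $\sqrt{4\beta}<0.015$.

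If the phase is not exhausted, apply Lemma~\ref{lem:coh}(i) with $G=G_{j-1,k}$, again conditionally on $A$. The new matrix satisfies \eqref{eq:inv} at level $j-1$, and we repeat. Each repetition lowers the nonnegative number $\E\,\coh(A)$ by at least $\beta/3$, which bounds the number of segments.
\end{proof}

\subsection{Assembling the Cover}\label{sec:repair}

\begin{Lemma}\label{lem:repair}
Let $[j,k]$ be a segment in a phase with budget $E$. There is $Y\geq0$ with $\tr(K_kY)\leq3\cdot10^6E$ such that, for every $l\in[j,k]$, the matrix $R_l+\D_{l,k}(Y)$ has at most $r$ eigenvalues smaller than $1/2000$.
\end{Lemma}

\begin{proof}
Let $N=\lceil16\cdot10^4\delta\rceil\leq2\cdot10^5\delta$. Take independent copies $P_1,\dots,P_N$ of the projector in Lemma~\ref{lem:segments}, and put $Y=\sum_iP_i$. Consider the conditions
\begin{gather}
\tr(K_kY)\leq3\cdot10^6E,\qquad\sum_i\iota_{j,k}(P_i)\leq0.08N,\qquad\sum_{i\neq i'}\tr(P_iP_{i'})\leq0.9N,\label{eq:markov}\\
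\tr Y\leq1.1N,\qquad\tr(Y(I-R_k))\geq0.3N.\label{eq:cheb}
\end{gather}
By \eqref{eq:Omega} and Lemma~\ref{lem:segments}, the left-hand sides in \eqref{eq:markov} have means at most $6\cdot10^5E$, $0.015N$, and $48\eta N^2/\delta\leq0.096N$. By Markov's inequality, these three conditions fail with probabilities at most $1/5$, $1/5$, and $1/9$. The left-hand sides in \eqref{eq:cheb} have means $N$ and at least $0.33N$, and variances at most $N\,\E(\tr P)^2\leq2\delta N$. By Chebyshev's inequality, each of these two conditions fails with probability at most $2\delta/(0.03^2N)\leq1/72$. So all five hold with probability at least $0.4$. Fix such an outcome, and note that $\|Y\|_F^2\leq2N$.

Let $l\in[j,k]$. The matrix $X_i=\D_{l,k}(P_i)$ has eigenvalues $1\geq\lambda_1\geq\lambda_2\geq\dots\geq0$, whose sum is the integer $n=\rank P_i$. Let $X_i'\leq X_i$ be its spectral truncation to the $n$ largest eigenvalues. If $n\geq1$, then $b=\tr(X_i-X_i')$ equals both $\sum_{a>n}\lambda_a$ and $\sum_{a\leq n}(1-\lambda_a)$, so
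\[
b=\lambda_nb+(1-\lambda_n)b\leq\sum_a\lambda_a(1-\lambda_a)=\iota_{l,k}(P_i)\leq\iota_{j,k}(P_i).
\]
For $n=0$ this bound is trivial. Thus $Y'=\sum_iX_i'$ satisfies $0\leq Y'\leq\D_{l,k}(Y)$, $\rank Y'\leq1.1N$, and $\|Y'\|_F^2\leq2N$. Since $\delta_l\leq16\delta\leq10^{-4}N$, inequality \eqref{eq:drift} gives
\[
\tr(Y'(I-R_l))\geq0.3N-\sqrt2\cdot10^{-2}N-0.08N\geq0.2N .
\]
Lemma~\ref{lem:count} in the appendix now applies to $R_l$ and $Y'$. The claim follows because $Y'\leq\D_{l,k}(Y)$.
\end{proof}

We can now prove the upper bound. Running times count arithmetic operations on real numbers, symmetric eigendecompositions, and draws of uniform and Gaussian variables.

\begin{Theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every product basis, every measure $\mu$, and all $r\geq1$ and $s\geq0$, some TT subspace $\B$ of rank $r+s$ satisfies
\[
\err(\B)\leq C\log\Big(2+\frac r{s+1}\Big)\,\eps_r .
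\]
If $\mu$ is supported on $m$ given points, TT cores of such a subspace can be computed with probability at least $0.99$ in time polynomial in $m$, $p$, and $\max_kn_k$.
\end{Theorem}

\begin{proof}
Let $Y_{[j,k]}$ be the matrix from Lemma~\ref{lem:repair}. Summing over the segments of all phases, define
\begin{equation}\label{eq:Z}
Z_l=\eta^{-1}R_l+2000\sum_{[j,k]:\ k\geq l}\D_{l,k}(Y_{[j,k]}).
\end{equation}
Clearly $Z_{l-1}\geq G_l\circ Z_l$. If $l$ is not critical, the first term already has at most $r+s$ eigenvalues smaller than one. If $l$ is critical, it lies in some segment $[j,k]$, and $Z_l\geq2000(R_l+\D_{l,k}(Y_{[j,k]}))$ has at most $r$ such eigenvalues. So $(Z_l)$ is an $(r+s)$-cover. By Proposition~\ref{prop:cover}, identity \eqref{eq:adj}, and Lemmas~\ref{lem:phase}, \ref{lem:segments}, and~\ref{lem:repair},
\[
\ett_{r+s}\leq\Big[10^8+6\cdot10^9\Big(1+6\cdot10^4\log\frac{2m}{s+1}\Big)\Big]\eps_r\qquad(m>r+s).
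\]
We apply this to the measure $\nu$ of Lemma~\ref{lem:sparse}, for which $2m/(s+1)\leq8(2+r/(s+1))$. If $\nu$ has at most $r+s$ points, we take the span of their snapshots instead. Lemma~\ref{lem:sparse} then gives the error bound for $\mu$.

The algorithm follows the proof. It computes $\nu$, the phases, the segments, the matrices $Y_{[j,k]}$, the cover \eqref{eq:Z}, and the cores \eqref{eq:cores}. Only three steps are not explicit linear algebra.

First, we must sample the matrices $A$ in Lemma~\ref{lem:segments}. The initial projector is obtained by systematic sampling of $n$ eigenvectors of $n\Omega$, with the eigenvalues as inclusion probabilities. It is followed by at most $p$ applications of Lemma~\ref{lem:coh}(i). In each of them, we pick $i$ with probability $A_{ii}$, draw $\xi_i$ as a $\chi_3$ variable with a random sign, and draw the other entries from their Gaussian conditional law.

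Second, we must find $j$ in \eqref{eq:stop}. The rule given there remains valid if the expectations are known up to $\beta/2$. There are at most $p^2$ of them, all of variables in $[0,1]$. By Hoeffding's inequality, $O(\log2p)$ fresh samples for each suffice.

Third, conditions \eqref{eq:markov} and \eqref{eq:cheb} can be checked, so $O(\log2p)$ trials per segment suffice.
\end{proof}

\begin{Remark}
Since $\eps_r\leq\ett_r$, the case $s=0$ gives a polynomial-time TT approximation of any transformed data tensor at a prescribed rank $r$, with squared error within $O(\log(r+1))$ of the optimum. The corresponding TT-SVD factor is $p$.
\end{Remark}

\subsection{Consequences for the Koopman Operator}

Let $\rho_0,\rho_1$ be the distributions of a Markov process at times $0$ and $\tau$. The Koopman operator $\mathcal K_\tau\colon L^2_{\rho_1}\to L^2_{\rho_0}$ is a contraction. Let $\mathbb V\subset L^2_{\rho_0}$ and $\mathbb W\subset L^2_{\rho_1}$ be spanned by product bases $\PSI$ and $\PHI$, and write $\mathcal K_\tau(\mathbb V,\mathbb W)=\mathcal P_{\mathbb V}\mathcal K_\tau\mathcal P_{\mathbb W}$ for the Galerkin projection. A standard Rayleigh--Ritz argument transfers Theorem~\ref{thm:upper} to its singular values.

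\begin{Corollary}
Let $(\sigma_i,f_i,g_i)$, $i\leq j$, be leading singular triplets of $\mathcal K_\tau(\mathbb V,\mathbb W)$. Assume that $(f_i)$ and $(g_i)$ have coefficient matrices of spectral norm at most $\Lambda$ with respect to $\PSI$ and $\PHI$. Then there are trial spaces $\mathbb G\subset\mathbb V$ and $\mathbb H\subset\mathbb W$, given by TT subspaces of rank $r+s$, such that the singular values $\tilde\sigma_i$ of $\mathcal K_\tau(\mathbb G,\mathbb H)$ satisfy
\[
0\leq\sigma_i-\tilde\sigma_i\leq C\Lambda^2\log\Big(2+\frac r{s+1}\Big)\big(\eps_r(\PSI,\rho_0)+\eps_r(\PHI,\rho_1)\big),\qquad i\leq j .
\]
\end{Corollary}

\begin{proof}
Take the spaces from Theorem~\ref{thm:upper}. Projections do not increase singular values. Call the right-hand side $\kappa$; we may assume $\kappa<1$. Let $\mathcal A$ be the symmetric contraction on $\mathbb V\oplus\mathbb W$ with off-diagonal blocks $\mathcal K_\tau(\mathbb V,\mathbb W)$ and its adjoint. Let $\mathbb X$ be the span of its eigenvectors $(f_1,g_1),\dots,(f_i,g_i)$, so that $\mathcal A+I\geq(1+\sigma_i)\mathcal P_{\mathbb X}$. By \eqref{eq:dist}, the projection $y$ of a unit vector $z\in\mathbb X$ onto $\mathbb G\oplus\mathbb H$ satisfies $\langle y,z\rangle=\|y\|^2\geq1-\kappa/2$. Hence
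\[
\langle y,(\mathcal A+I)y\rangle\geq(1+\sigma_i)\|y\|^4\geq(1+\sigma_i-\kappa)\|y\|^2 .
\]
The projection of $\mathbb X$ has dimension $i$, so the min--max principle gives $\tilde\sigma_i\geq\sigma_i-\kappa$.
\end{proof}

\section{Extremal Examples}\label{sec:examples}

We first show that no TT subspace can improve on the order of our bounds. We then examine the particular subspace computed by the global SVD.

\subsection{Weighted Walsh Bases}

The use of high-dimensional cubes is suggested by Nowak's metric spaces that embed coarsely into Hilbert space but lack property~A \cite{Now}. Fix $q\geq1$ and, for $i=1,\dots,q$, put
\[
c_i=\min\{1/2,\,40/i\},\qquad h_i=i/(80q^2),\qquad g_{1,i}=c_i,\qquad g_{k,i}=e^{-h_i}\quad(2\leq k\leq q).
\]
On the cube $\{\pm1\}^q$ with counting measure, consider the $q$ basis sets
\[
\psi_k(x)=\bigotimes_{i=1}^q\Big(\sqrt{(1+g_{k,i})/2},\ \sqrt{(1-g_{k,i})/2}\;x_i\Big)^\top .
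\]
With $H(g)=\left(\begin{smallmatrix}1&g\\g&1\end{smallmatrix}\right)$ and $c_{k,i}=c_ie^{-(k-1)h_i}$, we have $K_k=\bigotimes_iH(c_{k,i})$, and $G_{l,k}=\bigotimes_iH(e^{-(k-l)h_i})$ for $l\geq1$. The smallest eigenvalue of $K_k$ is $\lambda_k=\prod_i(1-c_{k,i})$. Since $(1-c_{k,i})/(1-c_i)\leq1+2c_iqh_i\leq1+1/q$, we have
\begin{equation}\label{eq:lambda}
\lambda_1\leq\lambda_k\leq e\lambda_1 .
\end{equation}

\begin{Lemma}\label{lem:decay}
Let $C_0=3\cdot81^3$. For $1\leq l\leq k\leq q$ and every symmetric matrix $A$,
\begin{equation}\label{eq:decay}
\lambda_1\|\D_{l,k}(A)\|_F^2\leq C_0\,(k-l+1)^{-3/2}\tr(K_kA^2).
\end{equation}
\end{Lemma}

\begin{proof}
We first claim that, for $0\leq c\leq1/2$, $0\leq g\leq1$, and every real $2\times2$ matrix $A$,
\begin{equation}\label{eq:two}
(1-c)\|H(g)\circ A\|_F^2\leq e^{-\min\{c,\,1-g^2\}/11}\,\|H(c)^{1/4}AH(c)^{1/4}\|_F^2 .
\end{equation}
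Assume $\|A\|_F=1$. Let $a$ and $b$ be the diagonal entries of $A$ in the basis $(1,-1)^\top/\sqrt2$, $(1,1)^\top/\sqrt2$, in which $H(c)=\diag(1-c,1+c)$. Using $\sqrt{(1+c)/(1-c)}\geq1+c$ and $A_{12}+A_{21}=b-a$, we find
\[
\|H(c)^{1/4}AH(c)^{1/4}\|_F^2\geq(1-c)\big(1+c(1-a^2)\big),\qquad\|H(g)\circ A\|_F^2\leq1-\tfrac12(1-g^2)(b-a)^2 .
\]
If $a^2\leq0.9$, then $1+c(1-a^2)\geq e^{c/11}$. Otherwise $b^2\leq0.1$ and $(b-a)^2\geq0.4$. In both cases \eqref{eq:two} follows.

For $l=k$, inequality \eqref{eq:decay} holds because $K_k\geq\lambda_1I$. Let $n=k-l\geq1$ and $i_0=\lceil80q/\sqrt n\,\rceil$, so that $80\leq i_0\leq81q/\sqrt n$. For $i_0\leq i\leq q$, we have $c_{k,i}\geq33/i$ and $1-e^{-2nh_i}\geq nh_i\geq80/i$. Inequality \eqref{eq:two} bounds the norm of a linear map between Euclidean spaces, and such norms multiply under tensor products. Therefore
\[
\lambda_k\|\D_{l,k}(A)\|_F^2\leq\exp\Big(-3\sum_{i_0\leq i\leq q}\frac1i\Big)\|K_k^{1/4}AK_k^{1/4}\|_F^2\leq\Big(\frac{i_0}q\Big)^3\tr(K_kA^2).
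\]
The last step uses $\tr(K^{1/2}AK^{1/2}A)\leq\tr(KA^2)$, and is also valid if $i_0>q$. Finally, $(i_0/q)^3\leq81^3n^{-3/2}\leq C_0(n+1)^{-3/2}$.
\end{proof}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that $\gamma(r,s,p)\geq c\min\{p,\log(2+r/(s+1))\}$ for all $r,p\geq1$ and $s\geq0$.
\end{Theorem}

\begin{proof}
Let $J=2s+1$ and $m=r+J$. A data set with $m$ orthonormal feature vectors shows that $\gamma\geq(s+1)/J\geq1/2$. Since $\log(2+r/(s+1))\leq2+\lfloor\log_2(1+r/J)\rfloor$, it suffices to bound $\gamma$ from below by a constant times
\[
q=\min\{p,\lfloor\log_2(1+r/J)\rfloor\},
\]
and we may assume $q\geq1$.

Take the disjoint union of $J$ copies of the cube and $m-J2^q\geq0$ single points, with counting measure. In each mode $k\leq q$, use $\psi_k$ on the cubes and unit vectors on the single points, placing different components in mutually orthogonal subspaces. For $k>q$, put $\psi_k=1$. All $K_k$ are block diagonal, and $\eps_r=J\lambda_q\leq2e(s+1)\lambda_1$ by \eqref{eq:lambda}.

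Inequality \eqref{eq:decay} remains true for this data set. For $l=k$ this is clear. For $l<k$, the map $\D_{l,k}$ erases the off-diagonal blocks of $A$, and erasing them does not increase $\tr(K_kA^2)$. So we may argue block by block. The inequality for a single point is the case $A=e_1e_1^\top$ of Lemma~\ref{lem:decay}.

Let $(Z_k)$ be an optimal $(r+s)$-cover with $Z_k\leq I$. Each $Z_k$ has at least $s+1$ eigenvalues equal to one, so $\|Z_k\|_F^2\geq s+1$. The numbers $z_k=\tr(K_kZ_k)$ are nonincreasing by \eqref{eq:adj}, and $z_1=\ett_{r+s}$. From now on, all terms involving $Z_k$ or $z_k$ with $k>q$ are read as zero. For $l\leq q$ and $j\geq0$, put $l_j=l+2^j-1$ and
\[
A_{l,j}=Z_{l_j}-\D_{l_j,l_{j+1}}(Z_{l_{j+1}}),\qquad\text{so that}\qquad Z_l=\sum_{j\geq0}\D_{l,l_j}(A_{l,j}).
\]
Since $0\leq A_{l,j}\leq I$, we have $\tr(K_{l_j}A_{l,j}^2)\leq z_{l_j}-z_{l_j+2^j}$. Summed over $l=1,\dots,q$, these differences telescope to at most $2^jz_1$. By \eqref{eq:decay} and the concavity of the square root,
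\[
\sqrt{s+1}\leq\frac1q\sum_{l=1}^q\|Z_l\|_F\leq\sum_{j\geq0}\Big(\frac{C_0\,2^{-3j/2}\,2^jz_1}{q\lambda_1}\Big)^{1/2}\leq7\Big(\frac{C_0z_1}{q\lambda_1}\Big)^{1/2}.
\]
Hence $\ett_{r+s}\geq q(s+1)\lambda_1/(49C_0)\geq q\,\eps_r/(98eC_0)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with \eqref{eq:p}, prove \eqref{eq:main}.

\subsection{Multi-linear Spectral Subspaces}

If all $\psi_k(x)$ are unit vectors, the global SVD is the TT-SVD of $\T$, and Section~\ref{sec:known} bounds its error by $p\,\eps_r$. Three data points suffice to exhaust this bound.

\begin{Proposition}
For every $p\geq1$, the supremum of $\err(\B)/\eps_2$, where $\B$ is the multi-linear spectral subspace of rank two of a product basis with unit factors, equals $p$.
\end{Proposition}

\begin{proof}
Let $0<a<b<1/2$. Give the points $x_+,x_-,x_0$ the weights $1/2,1/2,b$, and for all $k$ put
\[
\psi_k(x_\pm)=(\sqrt{1-a},\pm\sqrt a,0)^\top,\qquad\psi_k(x_0)=(0,0,1)^\top .
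\]
By induction, the compressed Gramian at step $k$ has the nonzero eigenvalues $(1-a)^k$, $b$, and $a(1-a)^{k-1}$. The last one is strictly the smallest, so $\B^{:k}=\operatorname{span}\{e_1^{\otimes k},e_3^{\otimes k}\}$. Thus $\err(\B)=1-(1-a)^p$. The span of $\PSI(x_+)$ and $\PSI(x_-)$ shows that $\eps_2\leq b$. Now let $a\to0$ with $b/a\to1$.
\end{proof}

\section{Summary}\label{sec:summary}

Up to absolute constants, we have determined the worst-case cost of storing the spectral subspace of a product basis in TT format. It is logarithmic in the rank and bounded uniformly in the number of modes. With $s$ additional dimensions, it falls to order $\log(2+r/(s+1))$. Whenever a product basis can be compressed at all, it can therefore be compressed almost as well in TT format, for every ordering of the modes. The linear loss in $p$ that multi-linear spectral subspaces may suffer at fixed rank is caused by their greedy construction.

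Our constants are very large and have not been optimized, and we make no claim about the practical performance of the algorithm. It remains open whether a simple sweep achieves the same order with a moderate constant, and whether \eqref{eq:main} extends to general dimension trees.

{\small
\begin{thebibliography}{99}
\bibitem{WKR} M.~O. Williams, I.~G. Kevrekidis, and C.~W. Rowley. A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. \emph{J. Nonlinear Sci.} 25, 2015.
\bibitem{NGKC} F.~N\"uske, P.~Gel\ss, S.~Klus, and C.~Clementi. Tensor-based computation of metastable and coherent sets. arXiv:1908.04741.
\bibitem{KGPS} S.~Klus, P.~Gel\ss, S.~Peitz, and C.~Sch\"utte. Tensor-based dynamic mode decomposition. \emph{Nonlinearity} 31, 2018.
\bibitem{Ose} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.} 33, 2011.
\bibitem{Sto} E.~M. Stoudenmire. Learning relevant features of data with multi-scale tensor networks. arXiv:1801.00315.
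\bibitem{NK} M.~A. Nielsen and J.~Kempe. Separable states are more disordered globally than locally. \emph{Phys. Rev. Lett.} 86, 2001.
\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
\bibitem{GS} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{Proc. SODA}, 2012.
\bibitem{MWZ} A.~V. Mahankali, D.~P. Woodruff, and Z.~Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. arXiv:2207.07417.
\bibitem{Simons} N.~Amsel et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394.
\bibitem{FG} M.~Fahrbach and M.~Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
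\bibitem{Cuc} I.~Cuculescu. Martingales on von Neumann algebras. \emph{J. Multivariate Anal.} 1, 1971.
\bibitem{WY} E.~P. Wigner and M.~M. Yanase. Information contents of distributions. \emph{Proc. Natl. Acad. Sci. USA} 49, 1963.
\bibitem{BCP} T.~Baumgratz, M.~Cramer, and M.~B. Plenio. Quantifying coherence. \emph{Phys. Rev. Lett.} 113, 2014.
\bibitem{JRW} R.~Jozsa, D.~Robb, and W.~K. Wootters. Lower bound for accessible information in quantum mechanics. \emph{Phys. Rev. A} 49, 1994.
\bibitem{MK} H.~Maassen and B.~K\"ummerer. Purification of quantum trajectories. \emph{IMS Lecture Notes Monogr. Ser.} 48, 2006.
\bibitem{Con} A.~Connes. Classification of injective factors. \emph{Ann. of Math.} 104, 1976.
\bibitem{Now} P.~W. Nowak. Coarsely embeddable metric spaces without Property~A. \emph{J. Funct. Anal.} 252, 2007.
\bibitem{HP} F.~Hiai and D.~Petz. The proper formula for relative entropy and its asymptotics in quantum probability. \emph{Comm. Math. Phys.} 143, 1991.
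\bibitem{Bei} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \emph{J. Math. Phys.} 54, 2013.
\end{thebibliography}}

\appendix
\section{Auxiliary Results}\label{app}

Without its last term, the following inequality is the comparison of two quantum relative entropies due to Hiai and Petz \cite{HP}. As before, $h(t)=t\log t$.

\begin{Lemma}\label{lem:trace}
For matrices $A,D\geq0$,
\[
\tr h(DAD)\leq\tr(D^2h(A))+\tr(A\,h(D^2))-\big[\tr(D^2A)-\tr(DA^{1/2}DA^{1/2})\big].
\]
\end{Lemma}

\begin{proof}
We use Stein's interpolation theorem for the Schatten norms $\|\cdot\|_{S_q}$, see \cite{Bei}. If $F$ is a bounded holomorphic matrix function on a closed vertical strip, and $1/q(\theta)\in[0,1]$ is affine in $\theta$, then $\theta\mapsto\log\sup_t\|F(\theta+\mathrm it)\|_{S_{q(\theta)}}$ is convex.

By continuity, we may assume that $A$ and $D$ are definite. The claim is invariant under scaling of $A$, so we may also assume $\tr(D^2A)=1$. The singular values of $F(z)=D^zA^{z/2}$ depend only on $\operatorname{Re}z$. Hence
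\[
f(\theta)=\log\|D^\theta A^{\theta/2}\|_{S_{2/\theta}}=\frac\theta2\log\tr\big[(D^\theta A^\theta D^\theta)^{1/\theta}\big]
\]
is convex on $[1/2,2]$. With $y=\tr(DA^{1/2}DA^{1/2})$, we have $f(1)=0$, $f(1/2)=\frac14\log y$, and
\[
2f'(1)=\tr(A\,h(D^2))+\tr(D^2h(A))-\tr h(DAD).
\]
Convexity gives $2f'(1)\geq4(f(1)-f(1/2))=-\log y\geq1-y$.
\end{proof}

The second lemma converts trace estimates into an exact eigenvalue count.

\begin{Lemma}\label{lem:count}
Let $0\leq R\leq I$ with $\tr(I-R)=r$, let $Y\geq0$, and suppose that for some $N>0$
\[
\tr(R-R^2)\leq10^{-4}N,\qquad\rank Y\leq1.1N,\qquad\|Y\|_F^2\leq2N,\qquad\tr(Y(I-R))\geq0.2N .
\]
Then $R+Y$ has at most $r$ eigenvalues smaller than $1/2000$.
\end{Lemma}

\begin{proof}
Put $\delta=\tr(R-R^2)$ and $B=1_{[0,1/2)}(R)$. In an eigenbasis of $R$, one sees that
\[
\rank B-r\leq\tr(BR)\leq2\delta,\qquad\|I-R-B\|_F^2\leq\delta,\qquad I-B\leq2R .
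\]
Hence $\tr(YB)\geq0.2N-\sqrt{2N\delta}\geq0.185N$. The matrix $Y_0=Y1_{[0,40]}(Y)$ satisfies $\tr(Y-Y_0)\leq\|Y\|_F^2/40\leq0.05N$. So $BY_0B$ has trace at least $0.135N$, norm at most $40$, and rank at most $1.1N$. Its eigenvalues below $0.1$ contribute at most $0.11N$ to the trace. The eigenvectors for the other eigenvalues therefore span a subspace $\mathbb U$ of the range of $B$ with $\dim\mathbb U\geq0.025N/40\geq2\delta$.

The space $\ker B\oplus\mathbb U$ has codimension at most $r$. For $z=a+u$ with $a\in\ker B$ and $u\in\mathbb U$, we have $\|a\|^2\leq2z^\top Rz$ and
\[
\|u\|^2\leq10\,u^\top Y_0u\leq20\,z^\top Y_0z+20\,a^\top Y_0a\leq20\,z^\top Yz+800\|a\|^2 .
\]
Thus $\|z\|^2\leq1602\,z^\top(R+Y)z$ on this space, and the min--max principle gives the claim.
\end{proof}

\end{document}
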